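# Optimal Risk Sharing under Distorted Probabilities without a Common Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk sharing among $n$ agents with continuous concave distortions and linear transaction costs, when each agent has her own probability measure. For a common measure, Ludkovski and Young proved that it is optimal to cut the total risk into tranches. We give a condition on the distortions and the likelihood ratios under which the tranche rule is Pareto optimal among all allocations, for every integrable risk that can be shared at finite cost. On an atomless space the condition is also necessary. For bounded risks, we explicitly solve the market in which a group satisfying the condition is joined by any number of mean–AVaR agents with arbitrary beliefs. Absent transaction costs and risk-neutral agents, we identify all profiles of distortions for which the optimal cost, when finite, can be computed layer by layer whatever the beliefs.

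*Keywords:* distortion risk measures, heterogeneous beliefs, Pareto optimal allocations, submodularity.

## 1. Introduction

Suppose that $n$ agents may divide a total loss $X$ into arbitrary shares $Y_1+\dots+Y_n=X$. A division is Pareto optimal if no other division helps one agent without hurting another. The shape of such divisions has been studied since Borch [6] and Arrow [4], and Jouini et al. [15] treated law-invariant convex risk measures. Ludkovski and Young [22, Theorem 3] found an explicit formula for agents with concave distortion risk measures and linear transaction costs. It cuts $X$ into thin layers and assigns each layer to the agent who prices it lowest. Later work covers other monetary utilities [13], measures of variability [17] and mixed risk attitudes [12].

These results assume that all agents use one probability measure. In [22] this assumption permits the reduction to comonotone allocations. Agents with different models may gain from betting against one another, and the reduction then fails.

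Three kinds of results are available for heterogeneous beliefs. First, the layer formula persists if comonotonicity is imposed as a constraint; see Boonen [5] and Liu [19], and see Kazi-Tani [16] for layer contracts with general Choquet integrals. Second, the unconstrained problem has been solved for quantile-based risk measures [10, 20]. The work closest to ours is that of Embrechts et al. [10], who solve it when every agent uses Average Value-at-Risk (AVaR). Third, Acciaio and Svindland [1] and Liebrich [18] give existence theorems in settings where the likelihood ratios take finitely many values. We know of no earlier criterion, in terms of distortions and beliefs, for the tranche rule to be optimal in the unconstrained problem.

Our main result, Theorem 1, supplies one. We assume that the distortions are continuous and concave, and that the cost parameters satisfy the sign condition of [22]. The criterion says, roughly, that whenever two agents put the same price on an event, one of them has the lower marginal price in every state. This is sufficient for the tranche rule to be optimal for all risks, including unbounded ones. On an atomless space it is necessary. A common prior satisfies it automatically, so the theorem of [22] for continuous distortions is a special case.

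The criterion allows substantial disagreement. In Example 1 the tranche rule stays exactly optimal for all beliefs whose densities differ by a factor of at most $1.3$. For equivalent beliefs and a single risk without atoms, Proposition 1 gives a separate exact test.

Theorem 2 goes beyond the range of the tranche rule. For bounded risks, it decides existence and constructs an optimum when mean–AVaR agents with arbitrary beliefs join a group that meets the criterion. On bounded risks it contains both the formula of [22] and the AVaR formula of [10]. Theorem 3 shows that, without transaction costs or risk-neutral agents, no other profile of distortions has a layer-by-layer value for all beliefs.

Section 2 sets up the model and Section 3 proves the criterion. Section 4 adds the mean–AVaR agents. Section 5 works out the case of two agents, and Section 6 concludes.

## 2. Model for Risk Sharing

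### 2.1. Distorted Probabilities

Agent $i$ has a probability measure $P_i$ on $(\Omega,\mathcal F)$, with expectation $E_i$. Let $\mu=\frac1n\sum_iP_i$ and $\varphi_i=dP_i/d\mu$. We identify random variables that agree $\mu$-a.s. The beliefs need not be equivalent unless we say so.

For a set function $m$ with $m(\emptyset)=0$, the Choquet integral is
$$\int Y\,dm=\int_{\mathbb R}\big[m(Y>t)-m(\Omega)1_{\{t<0\}}\big]\,dt .$$
For a signed measure this is the usual integral. We call $m$ *submodular* if $m(A\cup B)+m(A\cap B)\le m(A)+m(B)$ for all events $A,B$. A concave function of a measure is submodular.

Agent $i$ also has a continuous, non-decreasing, concave distortion $g_i$ with $g_i(0)=0$ and $g_i(1)=1$. Her risk measure is $H_i(Y)=\int Y\,d(g_i\circ P_i)$. A share $Y$ is *admissible* for her if $E_i|Y|<\infty$ and $H_i(Y^+)<\infty$. On admissible shares $H_i$ is finite, subadditive and comonotone additive [8]. The choice $g_i(p)=\min(\alpha p,1)$, with $\alpha>1$, gives AVaR.

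### 2.2. Economic Objective

Agent $i$ minimizes
$$V_i(Y)=(1+b_i)H_i(Y)+c_iE_iY,\qquad b_i\ge0,\ c_i\in\mathbb R .$$
This is the objective of [22], evaluated under her own belief. As in the main theorem there, we assume throughout that the numbers $\kappa_i=1+b_i+c_i$ are non-zero and have a common sign $\sigma\in\{-1,1\}$. Put
$$G_i(p)=\frac{(1+b_i)g_i(p)+c_ip}{|\kappa_i|},\qquad \nu_i=G_i\circ P_i,\qquad \nu=\min_i\nu_i .$$
Each $G_i$ is continuous and concave, with $G_i(0)=0$, $G_i(1)=\sigma$ and $G_i(p)\ge\sigma p$. It need not be monotone. We write $\partial G_i$ for its superdifferential. With
$$G_i^*(\gamma)=\max_{0\le p\le1}\{G_i(p)-\gamma p\},$$
we have $G_i(p)=\inf_\gamma\{G_i^*(\gamma)+\gamma p\}$. The normalized objective is $\rho_i(Y)=V_i(Y)/|\kappa_i|=\int Y\,d\nu_i$.

Let $\mathcal A(X)$ be the set of allocations $\mathbf Y=(Y_1,\dots,Y_n)$ with admissible shares and $\sum_iY_i=X$. A *risk* is any $X\in L^1(\mu)$ with $\mathcal A(X)\ne\emptyset$. The *cost* of $\mathbf Y$ is $\sum_i\rho_i(Y_i)$, and $\pi(X)$ denotes the infimum of the cost over $\mathcal A(X)$. Pareto optimality always refers to all of $\mathcal A(X)$. We write $S_i(t)=P_i(X>t)$.

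**Definition 1.** An allocation is *comonotone* if $Y_i=f_i(X)$ for non-decreasing functions with $\sum_if_i(x)=x$. It is a *tranche allocation* if, in addition,
$$f_i'(t)=0\quad\text{for a.e. }t\text{ such that }\ G_i(S_i(t))>\min_kG_k(S_k(t)).$$

The $f_i$ are Lipschitz. A change of variables shows that a comonotone allocation in $\mathcal A(X)$ has cost
$$\int_{\mathbb R}\sum_i\big[\nu_i(X>t)-\sigma1_{\{t<0\}}\big]f_i'(t)\,dt\ \ge\ \int X\,d\nu,\tag{1}$$
with equality exactly for tranche allocations.

## 3. Pareto Optimal Allocations

We first collect three lemmas of a standard kind. The first is the argument of [22, Theorem 2].

**Lemma 1.** *An allocation is Pareto optimal if and only if its cost is $\pi(X)$.*

*Proof.* A minimizer of the cost is clearly Pareto optimal. Suppose that $\mathbf Y'$ costs $\Delta>0$ less than $\mathbf Y$. Define constants $\beta_i$ by $\sigma\beta_i=\rho_i(Y_i)-\rho_i(Y_i')-\Delta/n$. They sum to zero, and $\rho_i(Y_i'+\beta_i)=\rho_i(Y_i)-\Delta/n$ for every $i$. ∎

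The *core* $\mathcal C(m)$ consists of the finite signed measures $Q\ll\mu$ with $Q\le m$ and $Q(\Omega)=m(\Omega)$. Put $\mathcal K=\mathcal C(\nu)=\bigcap_i\mathcal C(\nu_i)$. If $Q\in\mathcal C(\nu_i)$, then
$$\frac{c_i}{|\kappa_i|}P_i(A)\le\sigma-\nu_i(A^c)\le Q(A)\le\nu_i(A).$$
Hence, for a constant $C$ that does not depend on $Q$,
$$Q^-\le CP_i,\qquad |Q|\le C\,g_i\circ P_i .\tag{2}$$
By the Dunford–Pettis theorem, $\mathcal C(\nu_i)$ and $\mathcal K$ are weakly compact in $L^1(\mu)$.

**Lemma 2.** *Let $X$ be a risk and let $Q\in\mathcal K$.*

(a) *If $X^-$ is $|Q|$-integrable, then so is $X$, and every $\mathbf Y\in\mathcal A(X)$ satisfies*
$$\sum_i\rho_i(Y_i)=\int X\,dQ+\sum_i\int_{\mathbb R}\big[\nu_i(Y_i>t)-Q(Y_i>t)\big]\,dt\ \ge\int X\,dQ.\tag{3}$$

(b) *Suppose that $Q(X>t)=\nu(X>t)$ for all $t$. Then* (a) *applies and $\pi(X)=\int X\,d\nu$. The tranche allocations lie in $\mathcal A(X)$ and are exactly the comonotone Pareto optimal allocations.*

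*Proof.* (a) By (2), each $Y_i^+$ is $|Q|$-integrable. So is $Y_i^-\le X^-+\sum_jY_j^+$. Therefore $\sum_i\int Y_i\,dQ=\int X\,dQ$, which gives (3).

(b) Since $\nu_i\ge\sigma P_i$, we have $Q(X\le t)=\sigma-\nu(X>t)\le n\mu(X\le t)$. With (2) this gives $|Q|(X\le t)\le C'\mu(X\le t)$. So (a) applies, and $\pi(X)\ge\int X\,dQ=\int X\,d\nu$.

Take a tranche allocation, normalized by $f_i(0)=0$. Its shares are integrable, and $H_i(f_i(X)^+)=\int_0^\infty g_i(S_i(t))f_i'(t)\,dt$. Almost everywhere on $\{f_i'>0\}$,
$$(1+b_i)g_i(S_i(t))=|\kappa_i|\,Q(X>t)-c_iS_i(t),$$
and the right side is integrable over $(0,\infty)$. Thus the shares are admissible. Now use (1) and Lemma 1. ∎

**Lemma 3.** (a) *Let $m$ be $\nu$ or one of the $\nu_i$. If $m$ is submodular, then for every random variable $X$ some $Q\in\mathcal C(m)$ satisfies $Q(X>t)=m(X>t)$ for all $t$.*

(b) *For bounded $X$ we have $\pi(X)=\max_{Q\in\mathcal K}\int X\,dQ$, where $\max\emptyset=-\infty$. Restricting to bounded allocations does not change $\pi(X)$.*

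*Proof.* (a) On any finite subalgebra, the greedy construction [25] gives an additive set function below $m$ that equals $m$ on $\Omega$ and on the sets $\{X>t\}$ in that subalgebra. Compactness of $\prod_A[\sigma-m(A^c),m(A)]$ yields a finitely additive $Q$ with these properties on $\mathcal F$. Both endpoints of the interval tend to zero as $\mu(A)\to0$. So $Q$ is countably additive and $Q\ll\mu$.

(b) By (a), $\rho_i(Y)=\max_{Q\in\mathcal C(\nu_i)}\int Y\,dQ$ for bounded $Y$. The infimum of the cost over bounded allocations is therefore
$$\inf_{Y_1,\dots,Y_{n-1}\in L^\infty}\ \max_{Q_i\in\mathcal C(\nu_i)}\Big\{\int X\,dQ_n+\sum_{i<n}\int Y_i\,d(Q_i-Q_n)\Big\}.$$
The expression is affine and continuous in each group of variables, and the cores are convex and compact. The minimax theorem [26] lets us exchange $\inf$ and $\max$. The inner infimum is then $-\infty$ unless all the $Q_i$ coincide. By (3), unbounded allocations do no better. ∎

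These lemmas reduce our question to deciding when the lower envelope $\nu$ is submodular. For bounded measurable $\psi$, put $T\psi=(E_1\psi,\dots,E_n\psi)$, and let
$$\mathcal R=\{T\psi:\ \varepsilon\le\psi\le1-\varepsilon\text{ for some }\varepsilon>0\}\subset(0,1)^n .$$
One can think of $\mathcal R$ as the probability vectors of randomized events that are never certain to occur or to fail. For $\mathbf p\in\mathcal R$, let $I(\mathbf p)=\operatorname{argmin}_iG_i(p_i)$ be the set of cheapest agents. Their *marginal prices* form the set of signed measures
$$M(\mathbf p)=\{\gamma P_i:\ i\in I(\mathbf p),\ \gamma\in\partial G_i(p_i)\}.$$

**Definition 2.** The agents have *ordered ties* if the following holds for every $\mathbf p\in\mathcal R$ such that $M(\mathbf p)$ lies on a straight line: any two elements $\xi,\eta$ of $M(\mathbf p)$ satisfy $\xi\le\eta$ or $\eta\le\xi$.

In the typical case, exactly two agents $i,j$ are cheapest and both functions are differentiable. The requirement is then that
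$$G_i'(p_i)\varphi_i-G_j'(p_j)\varphi_j\quad\text{is a.s. non-negative or a.s. non-positive.}\tag{4}$$
Nothing is required where a cheapest agent $i$ has a kink, because a line containing $M(\mathbf p)$ must then be $\mathbb RP_i$. Agents with a common prior $P$ always have ordered ties, since $M(\mathbf p)\subset\mathbb RP$.

The next lemma is the key step.

**Lemma 4.** *If the agents have ordered ties, then $\nu$ is submodular. The converse holds if $\mu$ is atomless.*

*Proof.* Let $F(\mathbf p)=\min_iG_i(p_i)$, so that $\nu(A)=F(T1_A)$. Let $\mathcal V$ be the range of $T$, and let $d=\dim\mathcal V$. The set $\mathcal R$ is convex and open in $\mathcal V$. We identify the dual of $\mathcal V$ with the span of the $P_i$ through $\langle\xi,T\psi\rangle=\int\psi\,d\xi$. The function $F$ is concave. For $\mathbf p\in\mathcal R$ and $v\in\mathcal V$, its directional derivative is
$$F'(\mathbf p;v)=\min_{\xi\in M(\mathbf p)}\langle\xi,v\rangle .\tag{5}$$
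Thus its superdifferential in $\mathcal V$ is $\partial F(\mathbf p)=\operatorname{conv}M(\mathbf p)$.

*Sufficiency.* Let $\psi_0,\psi_1,\psi_2\ge0$ have sum at most $1$. Put $x=T\psi_0$, $u=T\psi_1$ and $v=T\psi_2$. We prove that
$$F(x+u+v)-F(x+u)\le F(x+v)-F(x).\tag{6}$$
The indicators of $A\cap B$, $A\setminus B$ and $B\setminus A$ then give submodularity.

Since $F$ is continuous, we may replace each $\psi_j$ by $(1-4\varepsilon)\psi_j+\varepsilon$. The parallelogram in (6) then lies in $\mathcal R$, and $u$ and $v$ have positive coordinates. Also, $\langle\xi,u\rangle>0$ for every non-zero $\xi\ge0$.

Let $N=\{y\in\mathcal R:\dim\partial F(y)\ge2\}$. For a concave function on an open convex subset of $\mathbb R^d$, this set has $\sigma$-finite $(d-2)$-dimensional Hausdorff measure [3, 2]; it is empty if $d=1$. Hence $N+\mathbb Ru$ is Lebesgue-null in $\mathcal V$.

Fix $y\in\mathcal R\setminus(N+\mathbb Ru)$. We claim that $h(s)=F'(y+su;v)$ is non-increasing on the open interval where $y+su\in\mathcal R$.

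For each such $s$, the set $\partial F(y+su)$ is a point or a segment. Because ties are ordered, it has the form $[\xi^-_s,\xi^+_s]$ with $\xi_s^-\le\xi_s^+$. By (5), $h(s)=\langle\xi^-_s,v\rangle$.

Let $r\downarrow s$. The $\xi_r^-$ are bounded, and each cluster point $\xi$ lies in $\partial F(y+su)$. Moreover, $\langle\xi,u\rangle$ is the right derivative at $s$ of the concave function $r\mapsto F(y+ru)$, which equals $\langle\xi_s^-,u\rangle$. The functional $\langle\cdot,u\rangle$ is strictly increasing along the segment, so $\xi=\xi_s^-$. In the same way, $\xi_r^-\to\xi_s^+$ as $r\uparrow s$. Therefore $h$ is right-continuous, has left limits, and has no upward jumps.

By (5), for every $s$ the value $h(s)$ equals one of the $n$ numbers
$$h_i(s)=G_i'\big((y_i+su_i)+\big)\,v_i ,$$
and each $h_i$ is non-increasing. Suppose that $h(s_1)<h(s_2)$ for some $s_1<s_2$. For $c$ strictly between these values, let $s(c)=\inf\{s\ge s_1:h(s)\ge c\}$. Right-continuity and the absence of upward jumps give $h(s(c))=c$, and $s(c)$ increases with $c$. Among any $n+1$ such levels, two levels $c<c'$ satisfy $c=h_i(s(c))$ and $c'=h_i(s(c'))$ with the same $i$. This contradicts the monotonicity of $h_i$ and proves the claim.

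By Fubini's theorem, almost every $y\in\mathcal V$ near $x$ has $y+tv\notin N+\mathbb Ru$ for a.e. $t\in[0,1]$. For such $y$, the claim gives
$$F(y+u+v)-F(y+u)=\int_0^1F'(y+u+tv;v)\,dt\le\int_0^1F'(y+tv;v)\,dt=F(y+v)-F(y).$$
Letting $y\to x$ proves (6).

*Necessity.* Suppose that the condition fails at $\mathbf p=T\psi$, where $\varepsilon\le\psi\le1-\varepsilon$. Then $\partial F(\mathbf p)$ is a segment $[\xi,\eta]$, and there are disjoint events $U,U'$ with $\xi(U)>\eta(U)$ and $\xi(U')<\eta(U')$. Let $u=T1_U$ and $v=T1_{U'}$. By (5), as $\delta\downarrow0$,
$$\frac{F(\mathbf p+\delta u)+F(\mathbf p+\delta v)-F(\mathbf p)-F(\mathbf p+\delta u+\delta v)}{\delta}\to\eta(U)+\xi(U')-\min\{\xi(U\cup U'),\eta(U\cup U')\}.$$
The limit is negative. Fix $\delta<\varepsilon$ for which the numerator is negative.

For finitely many atomless measures, every finite measurable partition of unity can be replaced by a partition into events with the same integrals [9]. So there are disjoint events $A_0,A_1,A_2$ with $T1_{A_0}=\mathbf p$, $T1_{A_1}=\delta u$ and $T1_{A_2}=\delta v$. Submodularity fails for $A_0\cup A_1$ and $A_0\cup A_2$. ∎

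**Lemma 5.** *Suppose that ties are ordered, the beliefs are equivalent and all $g_i$ are strictly concave. If neither $A\setminus B$ nor $B\setminus A$ is null, then $\nu(A\cup B)+\nu(A\cap B)<\nu(A)+\nu(B)$.*

*Proof.* Let $x=T1_{A\cap B}$, $u=T1_{A\setminus B}$ and $v=T1_{B\setminus A}$. All $u_i$ and $v_i$ are positive. By (6), the function $f(s,t)=F(x+su+tv)$ has a non-positive mixed difference over every rectangle in $[0,1]^2$. If the mixed difference over the whole square is zero, then all of them are zero. In that case $f(s,t)=f(s,0)+\beta(t)$ with $\beta$ concave.

Choose $t\in(0,1)$ at which $\beta$ is differentiable. For each $s$, an index $i$ attaining the minimum in $f(s,t)$ satisfies $\beta'(t)/v_i\in\partial G_i(x_i+su_i+tv_i)$. By strict concavity, each $i$ can do so for at most one $s$. This is a contradiction. ∎

**Theorem 1.** *Consider the following statements.*

1. *The agents have ordered ties.*
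2. *For every risk $X$, the tranche allocations lie in $\mathcal A(X)$ and are exactly the comonotone Pareto optimal allocations, and*
$$\pi(X)=\int_{\mathbb R}\Big[\min_i\frac{(1+b_i)g_i(P_i(X>t))+c_iP_i(X>t)}{|1+b_i+c_i|}-\sigma1_{\{t<0\}}\Big]dt .$$
3. *Every risk with values in $\{0,1,2\}$ has a comonotone Pareto optimal allocation.*

*Then $1\Rightarrow2\Rightarrow3$. If $\mu$ is atomless, the three statements are equivalent.*

*If statement 1 holds, the beliefs are equivalent and all $g_i$ are strictly concave, then every Pareto optimal allocation is a tranche allocation.*

*Proof.* Lemmas 4, 3(a) and 2(b) give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume statement 3 and take $X=1_A+1_B$. By (1) and Lemma 1, $\pi(X)\ge\nu(A\cup B)+\nu(A\cap B)$. Now give $1_A$ to an agent attaining $\nu(A)$, and give $1_B$ to an agent attaining $\nu(B)$. This costs at most $\nu(A)+\nu(B)$; if the two agents coincide, we use subadditivity. So $\nu$ is submodular, and Lemma 4 gives statement 1 when $\mu$ is atomless.

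For the last assertion, take $Q$ from Lemma 3(a) and a Pareto optimal $\mathbf Y$. By (3) and right-continuity, $Q=\nu_i=\nu$ on every event $\{Y_i>t\}$. Any two such events $A,B$, possibly for different agents, satisfy
$$\nu(A)+\nu(B)=Q(A\cup B)+Q(A\cap B)\le\nu(A\cup B)+\nu(A\cap B).$$
By Lemma 5 they are nested up to a null set. Taking rational levels, we see that $Y_1,\dots,Y_n$ are pairwise comonotone. They are therefore non-decreasing functions of their sum as in Definition 1 [8, Proposition 4.5], and statement 2 applies. ∎

**Remark 1.** Lovász [21] observed that the minimum of two submodular functions is submodular when their difference is monotone. That global condition is of no use here, because $\nu_i-\nu_j$ vanishes at both $\emptyset$ and $\Omega$. Definition 2 is a local version of it, and the direction of the order may change from one tie to another. The link between submodularity of a function of measures and inequalities such as (6) is studied in [23].

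Under a transversality assumption, small differences of opinion cause no side bets at all.

**Corollary 1.** *Suppose that $G_i\in C^1[0,1]$ for all $i$. Suppose also that $G_i(p)=G_j(p)$ implies $G_i'(p)\ne G_j'(p)$, for $i\ne j$ and $p\in[0,1]$. Then there is $\Lambda>1$, depending only on the $G_i$, such that statement 2 of Theorem 1 holds whenever $P_i\le\Lambda P_j$ for all $i,j$.*

*Proof.* Suppose that ties are not ordered for some such beliefs. Then (4) fails at some tie $G_i(p_i)=G_j(p_j)$ with $i\ne j$. It follows that
$$|p_i-p_j|\le\Lambda-1,\qquad|G_i'(p_i)-G_j'(p_j)|\le(\Lambda-1)\|G_i'\|_\infty .$$
If this happened for $\Lambda$ arbitrarily close to $1$, compactness would give a point at which $G_i$ and $G_j$ have the same value and the same slope. ∎

When ties are not ordered, tranches may still be optimal for a particular risk. The following test involves only one explicit density.

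**Proposition 1.** *Let the beliefs be equivalent, and let $X$ be a risk whose law has no atoms. Let $i(t)$ be the least index minimizing $G_i(S_i(t))$, and define almost surely*
$$q^*=G_{i(X)}'\big(S_{i(X)}(X)\big)\,\varphi_{i(X)} .$$
*Then $X$ has a comonotone Pareto optimal allocation if and only if*
$$\int(q^*-\gamma\varphi_j)^+d\mu\le G_j^*(\gamma)\qquad\text{for all }j\text{ and all }\gamma\in\mathbb R.\tag{7}$$
*In that case the conclusions of Lemma 2(b) hold.*

*Proof.* Let $U=\bar S(X)$, where $\bar S(t)=\mu(X>t)$. It is uniform under $\mu$. The function $s_i(r)=P_i(U<r)$ is Lipschitz and strictly increasing, with $s_i'(U)=E_\mu[\varphi_i\mid U]$. So $G_i\circ s_i$ is absolutely continuous. The same holds for $\min_iG_i\circ s_i$, whose derivative agrees a.e. with that of any function attaining the minimum. Integrating, we find that $Q^*=q^*\mu$ is finite and that $Q^*(X>t)=\nu(X>t)$ for all $t$. In particular, $Q^*(\Omega)=\sigma$.

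Condition (7) says that $Q^*(A)\le G_j^*(\gamma)+\gamma P_j(A)$ for all $A$, $j$ and $\gamma$. This is equivalent to $Q^*\in\mathcal K$. Sufficiency now follows from Lemma 2(b).

Conversely, let $(f_i(X))_i$ be Pareto optimal, and let $X_k$ be $X$ truncated to $[-k,k]$. Then $(f_i(X_k))_i$ is optimal for $X_k$. Indeed, by subadditivity and comonotone additivity, adding $f_i(X)-f_i(X_k)$ to a cheaper allocation of $X_k$ would give a cheaper allocation of $X$.

By (1) and Lemma 3(b), some $Q_k\in\mathcal K$ satisfies $\int X_k\,dQ_k\ge\int X_k\,d\nu$. Since $Q_k\le\nu$, right-continuity gives $Q_k(X>t)=\nu(X>t)$ for $|t|<k$. A weak cluster point $Q=q\mu\in\mathcal K$ satisfies this equality for all $t$. It remains to show that $q=q^*$.

Let $J_i=\{t:\nu_i(X>t)=\nu(X>t),\ 0<S_i(t)<1\}$. For $t\in J_i$, apply $Q\le\nu_i$ to the events obtained from $\{X>t\}$ by adding or removing a set. Concavity gives
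$$q\le G_i'(S_i(t)+)\varphi_i\ \text{ a.s. on }\{X\le t\},\qquad q\ge G_i'(S_i(t)-)\varphi_i\ \text{ a.s. on }\{X>t\}.$$
All but countably many points of $J_i$ are limits from both sides of a fixed countable dense subset of $J_i$. Also, $S_i$ is continuous, and $G_i$ is a.s. differentiable at $S_i(X)$. Hence $q=G_i'(S_i(X))\varphi_i$ a.s. on $\{X\in J_i\}$. So $Q^*=Q\in\mathcal K$. ∎

## 4. Risk Sharing with Mean–AVaR Agents

We now solve a class of markets in which ties need not be ordered. Call agent $j$ a *mean–AVaR agent* if $g_j$ is linear or consists of two linear pieces. Equivalently, $H_j$ is a convex combination of the mean and an AVaR.

Split the agents into two non-empty groups. The agents in $K$ have ordered ties among themselves. For example, $K$ may be a single agent or any group with a common prior. The agents in $J$ are mean–AVaR agents with arbitrary beliefs. Put
$$\nu_K=\min_{k\in K}\nu_k,\qquad\overline q=\min_{j\in J}G_j'(0)\varphi_j,\qquad\underline q=\max_{j\in J}G_j'(1)\varphi_j .$$
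For events $A$ and $B$, define
$$\Phi(A,B)=\nu_K(B)+\int_{A\setminus B}\overline q\,d\mu-\int_{B\setminus A}\underline q\,d\mu,\qquad\hat\nu(A)=\inf_B\Phi(A,B).$$
Here group $K$ insures $B$, and group $J$ settles the difference between $A$ and $B$.

Let $w_A=\overline q1_A+\underline q1_{A^c}$. Then $\Phi(A,B)=\nu_K(B)+\int_A\overline q\,d\mu-\int_Bw_A\,d\mu$. Write $G_k$ in terms of $G_k^*$ and minimize over $B$ first, which gives $B=\{\gamma\varphi_k<w_A\}$. This leaves a one-dimensional problem:
$$\hat\nu(A)=\int_A\overline q\,d\mu+\min_{k\in K}\,\inf_{\gamma\in\mathbb R}\Big\{G_k^*(\gamma)-\int(w_A-\gamma\varphi_k)^+d\mu\Big\}.\tag{8}$$

**Theorem 2.** *For such a market, the following are equivalent.*

1. *Some bounded risk has a Pareto optimal allocation.*
2. *Every bounded risk has one.*
3. *$\underline q\le\overline q$ a.s., $\hat\nu(\emptyset)=0$ and $\hat\nu(\Omega)=\sigma$.*

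*If these hold and $X$ is bounded, then $\pi(X)=\int X\,d\hat\nu$. Moreover, there is a bounded $W$ such that $\{W>t\}$ minimizes $\Phi(\{X>t\},\cdot)$ for every $t$. For any such $W$, the following allocation is Pareto optimal:*

- *group $K$ shares $W$ by a tranche allocation;*
- *where $X>W$, an agent attaining $\overline q$ pays $X-W$;*
- *where $X<W$, an agent attaining $\underline q$ receives $W-X$.*

*Proof.* The implication $2\Rightarrow1$ is trivial.

Assume statement 1. By Lemma 3(b) there is $Q=q\mu\in\mathcal K$. For $j\in J$, concavity gives $G_j'(1)P_j(A)\le Q(A)\le G_j'(0)P_j(A)$ for all $A$. Hence $\underline q\le q\le\overline q$, and
$$\Phi(A,B)\ge Q(B)+Q(A\setminus B)-Q(B\setminus A)=Q(A).$$
Since $\Phi(\emptyset,\emptyset)=0$ and $\Phi(\Omega,\Omega)=\sigma$, statement 3 follows.

Now assume statement 3, and let $X$ be bounded.

*Lower bound.* Put $\chi_j(z)=\varphi_j\,[G_j'(0)z^+-G_j'(1)z^-]$ and $\chi(z)=\overline qz^+-\underline qz^-$. Then $\chi\le\chi_j$. The function $\chi$ is sublinear because $\underline q\le\overline q$. For $j\in J$ and bounded $Y$, we have the representation of Rockafellar and Uryasev [24]:
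$$\rho_j(Y)=\min_{d\in\mathbb R}\Big\{\sigma d+\int\chi_j(Y-d)\,d\mu\Big\}.\tag{9}$$
To verify it, note that $G_j(p)=\min\{G_j'(0)p,\ \sigma-G_j'(1)(1-p)\}$. Use the first term for levels above $d$ and the second for levels below $d$. Equality holds when $d$ is a quantile of $Y$ corresponding to the kink, and for every $d$ if there is no kink.

Take a bounded allocation and minimizers $d_j$ in (9). Put $W=\sum_{k\in K}Y_k+\sum_{j\in J}d_j$. By Theorem 1 applied to $K$ and by the sublinearity of $\chi$, the cost is at least
$$\int W\,d\nu_K+\int\chi(X-W)\,d\mu=\int_{\mathbb R}\big[\Phi(\{X>t\},\{W>t\})-\sigma1_{\{t<0\}}\big]dt .\tag{10}$$
The identity is Fubini's theorem. The right side is at least $\int X\,d\hat\nu$, so Lemma 3(b) gives $\pi(X)\ge\int X\,d\hat\nu$.

*Construction of $W$.* The range of a finite measure with values in $\mathbb R^2$ is compact [14]. Applying this to $B\mapsto(P_k(B),\int_Bw_A\,d\mu)$ for each $k\in K$ shows that $\Phi(A,\cdot)$ attains its infimum.

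By Lemma 4, $\nu_K$ is submodular. Since $\chi(1)+\chi(-1)\ge0$, the function $(x,y)\mapsto\chi(x-y)$ is submodular on $\{0,1\}^2$. Therefore
$$\Phi(A\cap A',B\cap B')+\Phi(A\cup A',B\cup B')\le\Phi(A,B)+\Phi(A',B').\tag{11}$$
Taking $A=A'$, we see that the minimizers of $\Phi(A,\cdot)$ are closed under intersection. They are also closed under decreasing limits, by continuity. So there is a smallest minimizer $B(A)$, up to null sets. If $A\subset A'$, then (11) shows that $B(A)\cap B(A')$ is a minimizer for $A$. Hence $B(A)\subset B(A')$.

Let $x_0\le X\le x_1$. For rational $s$, put $B_s=\Omega$ if $s<x_0$, and $B_s=B(\{X>s\})$ otherwise. By statement 3, each $B_s$ minimizes $\Phi(\{X>s\},\cdot)$, and $B_s=\emptyset$ for $s\ge x_1$. After a change on a null set, the $B_s$ decrease in $s$.

Define $W(\omega)=\sup\{s:\omega\in B_s\}$, which lies in $[x_0,x_1]$. Then $\{W>t\}=\bigcup_{s>t}B_s$. Letting $s\downarrow t$ in $\Phi(\{X>s\},B_s)\le\Phi(\{X>s\},B)$ shows that $\{W>t\}$ is a minimizer for $\{X>t\}$.

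*Upper bound.* In the stated allocation, group $K$ has cost $\int W\,d\nu_K$, by (1). By (9) with $d=0$, group $J$ has cost at most $\int\chi(X-W)\,d\mu$. By (10), the total is at most $\int X\,d\hat\nu$. The allocation is therefore optimal, which also proves statement 2. ∎

**Remark 2.** Suppose that $b_i=c_i=0$ and $g_i(p)=\min(\alpha_ip,1)$ for all $i$, and take $K=\{1\}$. Then $\hat\nu(A)=\min\{1,\int_A\min_i\alpha_i\varphi_i\,d\mu\}$, which is the formula of Embrechts et al. [10]. The proof above borrows three known ideas. The intersection of a base polyhedron with a box is again a base polyhedron [11]. Minimizers of submodular functions are monotone in a parameter [27]. An $L^1$ penalty can be treated one level set at a time [7].

The mean–AVaR assumption cannot be relaxed if the beliefs are to remain arbitrary.

**Theorem 3.** *Let $\Omega=[0,1]$ with its Borel sets, and let $n\ge2$. Suppose that $b_i=c_i=0$ for all $i$ and that no $g_i$ is the identity. The following are equivalent.*

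1. *For all beliefs with $\mathcal K\ne\emptyset$, the restriction of $\pi$ to bounded risks is the Choquet integral with respect to some set function.*
2. *All agents but at most one are mean–AVaR agents.*

*Proof.* Assume statement 2, and take $K$ to be a single agent such that all the others are mean–AVaR agents. The proof of Theorem 2 shows that $\mathcal K\ne\emptyset$ implies its third statement. Hence $\pi(X)=\int X\,d\hat\nu$.

Now suppose that agents 1 and 2 are not mean–AVaR agents. For $i=1,2$, the measure $-g_i''$ has at least two points of $(0,1)$ in its support. Choose $p_i$ strictly between two such points. Then $g_i$ is affine on neither $[0,p_i]$ nor $[p_i,1]$. In particular, $0<g_i(p_i)<1$.

Let $Q$ be Lebesgue measure, and take independent events $A_1,A_2$ with $Q(A_i)=g_i(p_i)$. For $i=1,2$, define $P_i$ by
$$\frac{dQ}{dP_i}=\frac{g_i(p_i)}{p_i}\ \text{ on }A_i,\qquad\frac{dQ}{dP_i}=\frac{1-g_i(p_i)}{1-p_i}\ \text{ on }A_i^c .$$
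Then $P_i(A_i)=p_i$, and the first value exceeds the second. Let $P_i=Q$ for $i\ge3$.

The events $A_1,A_2$ generate four cells. Let $Z$ be the signed measure with constant density on each cell, with mass $1$ on $A_1\cap A_2$ and on $(A_1\cup A_2)^c$, and with mass $-1$ on each of the other two cells. We claim that $Q+\varepsilon Z\in\mathcal K$ for small $|\varepsilon|$.

The quantity $(Q+\varepsilon Z)(E)-g_i(P_i(E))$ is a convex function of the fractions of the four cells covered by $E$. So it suffices to check unions of cells.

For $i=1,2$, we have $Q(E)\le\ell_i(P_i(E))$, where $\ell_i$ interpolates $g_i$ linearly between $0$, $p_i$ and $1$. Away from these three points, $\ell_i<g_i$. If $P_i(E)=p_i$, then $Q(E)=g_i(p_i)$ only for $E=A_i$. Thus $Q(E)<\nu_i(E)$ for every union of cells other than $\emptyset$, $A_i$ and $\Omega$. On those three sets, $Q=\nu_i$ and $Z$ vanishes.

For $i\ge3$, the inequality is strict for every union other than $\emptyset$ and $\Omega$, because $g_i(p)>p$ on $(0,1)$. This proves the claim.

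Let $X=1_{A_1}+1_{A_2}$. The allocation $(1_{A_1},1_{A_2},0,\dots,0)$ has cost $\int X\,dQ$, so $\pi(X)=Q(A_1\cap A_2)+Q(A_1\cup A_2)$. Applying Lemma 3(b) with $Q+\varepsilon Z$ and $Q-\varepsilon Z$, for small $\varepsilon>0$, gives
$$\pi(1_{A_1\cap A_2})+\pi(1_{A_1\cup A_2})\ge\pi(X)+2\varepsilon .$$
For a Choquet integral, the left side would equal $\pi(X)$. ∎

## 5. The Case of Two Agents

Let $n=2$. Assume that the beliefs are equivalent, and put $L=dP_2/dP_1$.

### 5.1. How Much Disagreement Tranches Tolerate

Suppose that $G_1$ and $G_2$ are strictly increasing, and differentiable on $(0,1)$. The ties lie on the graph of $\tau=G_2^{-1}\circ G_1$, and $\tau'(p)=G_1'(p)/G_2'(\tau(p))$. By (4), ties are ordered if and only if
$$\tau'(p)\notin(\operatorname{ess\,inf}L,\ \operatorname{ess\,sup}L)\qquad\text{whenever }(p,\tau(p))\in\mathcal R.\tag{12}$$
Define $\Lambda^*$ by
$$\log\Lambda^*=\inf_{0<p<1}\max\Big\{|\log\tau'(p)|,\ \Big|\log\frac{\tau(p)}p\Big|,\ \Big|\log\frac{1-\tau(p)}{1-p}\Big|\Big\}.$$

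**Proposition 2.** *Under these assumptions, fix an atomless $P_1$ and a number $\Lambda\ge1$. Tranche allocations are Pareto optimal for every risk and every $P_2$ with $\Lambda^{-1}\le L\le\Lambda$ if and only if $\Lambda\le\Lambda^*$.*

*Proof.* Suppose that (12) fails at $(p,\tau(p))=T\psi$. Then $L$ is not constant. The ratios $\tau(p)/p$ and $(1-\tau(p))/(1-p)$ are averages of $L$ with the strictly positive weights $\psi$ and $1-\psi$. So both lie in $(\Lambda^{-1},\Lambda)$, as does $\tau'(p)$. Hence $\Lambda>\Lambda^*$.

Conversely, let $\Lambda>\Lambda^*$, and choose $p$ at which all three quantities lie in $(\Lambda^{-1},\Lambda)$. Let $L=\Lambda$ on an event of $P_1$-probability $1/(1+\Lambda)$, and let $L=\Lambda^{-1}$ elsewhere. Then $\mathcal R$ is the open parallelogram on which $p_2/p_1$ and $(1-p_2)/(1-p_1)$ both lie in $(\Lambda^{-1},\Lambda)$. So (12) fails. Theorem 1 now gives both directions. ∎

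**Example 1.** Take $b_i=c_i=0$, $g_1(p)=\sqrt p$ and $g_2(p)=2p-p^2$. With a common prior, agent 2 covers the layers whose tail probability is below $(3-\sqrt5)/2$. This is a deductible contract.

Write $s=\tau(p)$, so that $p=s^2(2-s)^2$. The reciprocals of the three quantities in the definition of $\Lambda^*$ are
$$4s(1-s)(2-s),\qquad s(2-s)^2,\qquad(1-s)(1+2s-s^2).$$
For $s\le1/4$, the second is at most $49/64$. For $1/4\le s\le3/5$, the first is at least $21/16$, by concavity. For $s\ge3/5$, the third is at most $0.736$. These bounds, together with the values at $s=1/4$, give
$$1.306<\tfrac{64}{49}\le\Lambda^*\le\tfrac{21}{16}<1.313 .$$
Thus, if $1/1.3\le L\le1.3$, no side bet improves on the tranche rule, whatever the risk. The statement is false with $1.32$ in place of $1.3$.

### 5.2. A Deductible That Depends on the Likelihood Ratio

**Example 2.** Take $b_i=c_i=0$, an arbitrary $g_1$, and $g_2(p)=\min(\alpha p,1)$ with $\alpha>1$. Let $X\ge0$ be bounded. Here $\underline q=0$ and $\overline q=\alpha\varphi_2$. By Theorem 2, an optimum exists if and only if
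$$g_1(P_1(B))+\alpha P_2(B^c)\ge1\qquad\text{for all events }B.$$
Assume that this holds. Since $g_1$ is non-decreasing, only $\gamma\ge0$ is needed in (8). Thus $\hat\nu(X>t)$ is the minimum over $\gamma\in[0,\infty]$ of the continuous function
$$h_t(\gamma)=g_1^*(\gamma)+E_1\big[\min(\gamma,\alpha L)\,1_{\{X>t\}}\big],\qquad g_1^*(\infty)=0 .$$
Let $\gamma_t$ be the largest minimizer. For $t<t'$, the difference $h_t-h_{t'}$ is non-decreasing in $\gamma$, so $\gamma_t\le\gamma_{t'}$. Put
$$D=\inf\{t\ge0:\gamma_t\ge\alpha L\},\qquad W=\min(X,D).$$
For all but countably many $t\ge0$, we have $\{W>t\}=\{X>t,\ \gamma_t<\alpha L\}$ almost surely. Hence $\Phi(\{X>t\},\{W>t\})\le h_t(\gamma_t)$. By (9) and (10), the allocation
$$Y_1=\min(X,D),\qquad Y_2=(X-D)^+$$
is Pareto optimal.

The contract is still a stop-loss, but its deductible is a non-decreasing function of $L$. Agent 2 covers less in the states that she considers relatively more likely.

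## 6. Summary and Conclusions

For continuous concave distortions and linear costs, the common prior in the theorem of Ludkovski and Young can be replaced by the condition of ordered ties. On an atomless space, no weaker condition makes tranches optimal for all risks. For bounded risks, any number of mean–AVaR agents with unrestricted beliefs can be added to such a group, and the problem can still be solved one layer at a time.

We have not found an explicit optimum in the remaining markets. Theorem 3 shows that their optimal cost is in general not a Choquet integral, so a formula of a different kind will be needed. We also leave open the extension of Theorem 2 to unbounded risks.
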